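# Reconstruction GNNs Distinguish Regular Graphs of Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-Reconstruction GNN pools the outputs of a graph neural network (GNN) over all $k$-vertex induced subgraphs of its input. Cotta, Morris and Ribeiro proved that these models identify the $n$-vertex cycle when $n-k$ is at most about $\sqrt{2\log n/\log\log n}$. We extend their theorem to every connected regular graph of degree at least two and girth $g\ge C\log\log n$, where $C$ is an absolute constant, and we allow half of the vertices to be deleted. In degree $d\ge3$, every $k$ between $\varepsilon n$ and $(1-\varepsilon)n$ works, where $\varepsilon=(d-1)^{-\Omega(g)}$. For cubic graphs, both ends of this range are optimal up to the constant in the exponent. The class contains graphs whose Weisfeiler-Leman dimension is at least $n/\operatorname{polylog} n$.

## 1 Introduction

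Message-passing GNNs are bounded in expressive power by the 1-dimensional Weisfeiler-Leman algorithm (1-WL) [18, 24]. In particular, they give the same representation to all regular graphs of a given order and degree. Cotta, Morris and Ribeiro [8] address this with *$k$-Reconstruction GNNs*, which encode each $k$-vertex induced subgraph separately. Their Theorem 1 says that a cycle receives a unique representation if $\ell=n-k$ satisfies $\ell<(1+o(1))\sqrt{2\log n/\log\log n}$ and a mild further condition.

Their proof uses two features of cycles: 1-WL identifies all their proper induced subgraphs, and a cycle is determined by its degrees and connectedness. Neither feature is available for general regular graphs of degree three or more.

**Contributions.** We prove that the conclusion nevertheless holds in every degree $d\geq 2$, under a doubly logarithmic girth condition and for a linear number of deleted vertices (Theorem 1 and Corollary 1). No expansion, symmetry or randomness is assumed. The graph is distinguished from all other graphs, using any single $k$ in the range. We also show that the range cannot be substantially enlarged (Proposition 1).

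### 1.1 Related work

**Reconstruction with 1-WL.** Arvind, Köbler and Verbitsky [3] proved that $(n-1)$-Reconstruction GNNs recognize connectedness. Qian et al. [21] place reconstruction GNNs within a general hierarchy of subgraph networks.

**Reconstruction from isomorphism types.** The following results assume that each subgraph is known up to isomorphism. Spinoza and West [22] showed that the smallest subgraph size determining $C_n$ is $\lfloor n/2\rfloor$ for $n\ge6$. This already gives the optimal form of the theorem of [8] for cycles, so our contribution concerns degree at least three. In that setting, subgraphs on $n-2$ vertices determine cubic graphs [15] and strongly regular graphs on at least six vertices [23]. Connectedness is determined for $k\ge 9n/10$ [12]. Theorem 1 allows $k=o(n)$ and uses only 1-WL classes.

**Techniques.** Locating vertices relative to a fixed subgraph is a classical idea in the reconstruction of random graphs [5, 19]. Breaking 1-WL symmetries by random changes appears in [1, 20]. Our sampling step is the union bound known as Occam's razor [4]. Lemma 1 uses Kelly's counting argument [14], and Proposition 1 adapts the construction of Cai, Fürer and Immerman [6].

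## 2 Preliminaries

**Notation and definitions.** Graphs are finite, simple and unattributed, and $\log$ has base two. We write $N_j(U)$ for the set of vertices within distance $j$ of $U$. The set of edges leaving $Q$ is $\partial Q$, and $e(Q,Q')$ counts the edges between disjoint sets. An *embedding* is an isomorphism onto an induced subgraph.

**The 1-WL algorithm.** By *color* we mean the stable 1-WL color, named consistently across graphs. Two graphs are *equivalent* if their multisets of colors agree. The color of $v$ determines the rooted tree of non-backtracking walks from $v$ [2, 16]. It also determines the colors of the neighbors of $v$, and hence the distance from $v$ to each color class.

A vertex is a *singleton* if no other vertex of its graph has its color. In equivalent graphs, the singletons induce isomorphic subgraphs.

**Reconstruction GNNs.** A $k$-Reconstruction GNN applies a multiset function to the values $h^{\mathrm{GNN}}(G[S])$, where $|S|=k$. The graphs $G[S]$ are the *$k$-cards* of $G$. Following [8], these models *distinguish* $G$ if one of them gives $G$ a value that it gives to no non-isomorphic graph.

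Let $\mathcal W_k(G)$ be the multiset of equivalence classes of the $k$-cards. A GNN is constant on equivalence classes, and some GNN separates the finitely many classes of $k$-vertex graphs [18, 24]. Summing one-hot encodings of its outputs recovers $\mathcal W_k(G)$. This gives the following criterion.

**Observation 1.** *$k$-Reconstruction GNNs distinguish $G$ if and only if $\mathcal W_k(H)=\mathcal W_k(G)$ implies $H\simeq G$.*

## 3 Expressive power

**Which regular graphs can be distinguished?** Our main result requires only connectedness and girth.

**Theorem 1** ($k$-Reconstruction GNNs can distinguish regular graphs of large girth). *Let $G$ be a connected $d$-regular graph on $n$ vertices, with $d\ge3$. Let $r\ge1$ be an integer with $(d-1)^r\ge\log n$. If $G$ has girth at least $10^8r$, then $k$-Reconstruction GNNs distinguish $G$ for every integer $k$ with*
$$\frac{n}{(d-1)^r}\le k\le n-\frac{n}{(d-1)^r}.$$

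Thus constant girth suffices when $d-1\ge\log n$. If the girth is a fixed positive multiple of $\log_{d-1}n$ and is large enough, the range includes $n^{1-c}\le k\le n-n^{1-c}$ for some $c>0$.

The proof, in Appendix B, has two parts. Given two non-isomorphic graphs, we first find a subgraph of one that does not occur in the other. This subgraph occupies only a small part of every set with small boundary. We then extend it to a $k$-card in which all its vertices are singletons.

For degree two, we record the 1-WL version of a result of Spinoza and West [22].

**Theorem 2** (Degree two). *$k$-Reconstruction GNNs distinguish every $2$-regular graph on $n\ge6$ vertices for $\lfloor n/2\rfloor\le k\le n-1$. They do not distinguish $C_n$ for $3\le k<\lfloor n/2\rfloor$.*

**Corollary 1.** *Let $G$ be a connected regular graph on $n\ge6$ vertices, of degree at least two and girth $g\ge10^{10}\log\log n$. Then $(n-\ell)$-Reconstruction GNNs distinguish $G$ whenever $n/g\le\ell\le\lceil n/2\rceil$.*

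For cycles $g=n$, and this is Theorem 2. Otherwise, apply Theorem 1 with $r=\lfloor g/10^8\rfloor\ge100$, which satisfies $2^r\ge\max\{g,\log n\}$.

**Can the range be enlarged?** In degree three, both the number of kept vertices and the number of deleted vertices must be large.

**Proposition 1.** *For all integers $g,N\ge3$, there are two non-isomorphic connected cubic graphs of girth at least $g$, of the same order $n$ with $N<n=O(4^gN)$, that have the same $\mathcal W_k$ whenever $\min\{k,n-k\}\le N$. They are also indistinguishable by $N$-WL.*

So, for cubic graphs in the regime of Theorem 1, it suffices that $\min\{k,n-k\}\ge n2^{-\lfloor g/10^8\rfloor}$, while a small constant times $n4^{-g}$ does not suffice.

**Could higher-order GNNs do the same?** Take $N$ large and $g=\lceil10^9\log\log N\rceil$ in Proposition 1. The resulting graphs satisfy the hypotheses of Theorem 1. However, $\kappa$-WL needs $\kappa\ge n/\operatorname{polylog}n$ to separate them.

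## 4 Conclusions

The cycle theorem of [8] extends to all connected regular graphs of sufficiently large doubly logarithmic girth, with a nearly optimal range of subgraph sizes. Our results concern exact aggregation over all cards and give no guarantee for sampled approximations. The constants are large and have not been optimized. We leave open whether an absolute constant girth suffices in every degree.

## A More on cards of regular graphs

Fix $3\le k<n$. A set of $i$ vertices lies in $\omega(i)$ cards, where $\omega(i)=\binom{n-i}{k-i}$ for $i\le k$ and $\omega(i)=0$ otherwise. Note that $\omega(i)>\omega(i+1)$ for $i\le k$. Define
$$\Phi_j(G)=\sum_{\pi}\omega(|V(\pi)|),$$
where $\pi$ ranges over the non-backtracking walks of length $j$ in $G$.

**Lemma 1.** *Let $G$ be $d$-regular on $n$ vertices, with $d\ge2$, and let $\mathcal W_k(H)=\mathcal W_k(G)$.*

1. *$H$ is $d$-regular on $n$ vertices, and $\Phi_j(H)=\Phi_j(G)$ for all $j\geq1$.*
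2. *If $G$ has girth at least $g$ and $k\ge g$, then $H$ has girth at least $g$.*
3. *If $G$ is connected, then every component of $H$ has more than $k$ vertices.*

*Proof.* (1) The number of cards determines $n$. The degree sequences of the cards give their numbers of edges and two-edge paths. Double counting then gives $\sum_v\deg v$ and $\sum_v\binom{\deg v}{2}$, so $\sum_{v\in V(H)}(\deg v-d)^2=0$. Finally, $\Phi_j$ is the total number of non-backtracking walks of length $j$ in all cards, which their colors determine.

(2) Both graphs have equally many non-backtracking walks of length $g-1$. In $G$, each has weight $\omega(g)$. In $H$, each has at least that weight, and a cycle shorter than $g$ would give one of larger weight.

(3) Otherwise some card of $H$ has a $d$-regular component. Colors detect this, so some card of $G$ has one too. This is impossible because $G$ is connected and $k<n$. ∎

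*Proof of Theorem 2.* For a 2-regular graph and $2\le j\le k$, the difference $\Phi_{j-1}-\Phi_j$ equals $2(\omega(j)-\omega(j+1))$ times the number of vertices on cycles longer than $j$. By Lemma 1, $\mathcal W_k$ therefore determines the number of cycles of each length at most $k$. Since $2(k+1)>n$, the remaining vertices form at most one cycle.

Conversely, $C_{a+b}$ and the disjoint union of $C_a$ and $C_b$ have the same multiset of $k$-cards up to isomorphism whenever $a,b>k$ [22, Theorem 1.7]. ∎

## B Proof of Theorem 1

### B.1 Parameters and sparse sets

Put
$$q=d-1,\quad g=10^8r,\quad \lambda=q^{100r},\quad t=1000r,\quad L=8t,\quad s=30t,$$
$$\Lambda=q^{16s},\qquad \rho=40s,\qquad R=4\rho+1.$$
Fix two $d$-regular graphs on $n$ vertices with girth at least $g$, and call them the *hosts*. All embeddings in this appendix are into one of the hosts.

The girth gives $n\ge q^{g/2-1}$, so $s\le R\le\log n$. We also have
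$$q^t=\lambda^{10},\qquad \lambda\ge q^{100},\qquad \lambda\ge(512\log n)^{10}.$$

For $j\le3R$, the ball $N_j(v)$ induces a tree with between $q^j$ and $3q^j$ vertices. Two paths of length at most $3R$ with the same ends coincide. We call this *uniqueness of short paths*. By regularity, an embedding $\chi$ whose domain contains $N_j(v)$ maps it onto $N_j(\chi v)$.

The *branches* at $v$ are the components of the graph induced by $N_{3R}(v)\setminus\{v\}$. A *$j$-net* is a maximal set of vertices with pairwise distances greater than $2j$. Every vertex is within distance $2j$ of it. For $j\le s$, every branch at $v$ contains a net point within distance $4j+1$ of $v$: walk $2j+1$ steps into the branch and take a nearest net point.

For a vertex set $Q$ in a host, let
$$\|Q\|=|Q|+\Lambda|\partial Q|.$$
This function is submodular. Call $U$ *$\gamma$-sparse* if $|U\cap Q|\le\gamma\|Q\|$ for all $Q$. Such a set has at most $\gamma n$ elements, and the parameters $\gamma$ add under unions.

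**Lemma 2.** *If $U$ is $\gamma$-sparse with $\gamma\ge1/\Lambda$, and $j\le R$, then $N_j(U)$ is $6q^j\gamma$-sparse. A set with pairwise distances greater than $2t$ is $q^{-t}$-sparse.*

*Proof.* Each vertex of $N_j(U)\cap Q$ is within distance $j$ of $U\cap Q$ or of the inner end of an edge of $\partial Q$. Hence $|N_j(U)\cap Q|\le3q^j(|U\cap Q|+|\partial Q|)$.

For the second claim, the radius-$t$ balls around the points in $Q$ are disjoint. Each lies in $Q$ or contains an edge of $\partial Q$. So there are at most $q^{-t}|Q|+|\partial Q|$ of them. ∎

### B.2 A sparse subgraph that controls most neighborhoods

Let $K$ be a host and $M$ a $t$-net in $K$. Call the elements of $M$ *marks*. Let $\chi$ be an embedding whose domain contains $M$. A mark $m$ is *clean* for $\chi$ if both of the following hold:

- There is an isomorphism $f_m$ from the ball $N_L(m)$ onto the ball $N_L(\chi m)$ that agrees with $\chi$ on $M\cap N_L(m)$.
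- No mark outside $N_L(m)$ is mapped by $\chi$ into $N_L(\chi m)$.

Otherwise $m$ is *dirty*.

**Lemma 3.** *There is a set $B\supseteq M$, inducing a connected graph within each component of $K$, such that the following holds for every embedding $\chi$ of $K[B]$. The set $\chi(B)$ is $\lambda^{-9}$-sparse, and the image of the dirty marks is $q^{-17t}$-sparse.*

*Proof.* **Construction.** Let $A$ be an $s$-net, whose elements we call *anchors*. Assign each mark $m$ to a nearest anchor $a(m)$, and let $M_a$ be the set of marks assigned to $a$. Each vertex of $N_{s-2t}(a)$ is within distance $2t$ of a mark, and that mark belongs to $M_a$. Thus $|M_a|\ge q^{26t}/3$.

For each mark $m$, choose a path $\pi_m$ of length at most $6s+1$ that starts at $a(m)$, contains $m$, and ends at an anchor.

Within each component of $K$, joining anchors at distance at most $4s+1$ gives a connected graph. Choose a rooted spanning tree of it. The *link* of $a$ is a shortest path in $K$ to its parent, or just $a$ if it is the root. Let $B_0$ be the union of all links and all $\pi_m$.

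Sample each mark independently with probability $p=q^{-L}$. Let $B_a$ consist of the link of $a$, the paths $\pi_m$ for $m\in M_a$, and the balls $N_L(m)$ for sampled $m\in M_a$. Each $B_a$ is connected and lies in $N_{7s}(a)$. The set $B=\bigcup_aB_a$ has the required connectivity.

By Chernoff's bound, with probability at least $1-n\exp(-q^{18t}/9)>3/4$, at most $2p|M_a|$ marks are sampled from each $M_a$. In that case $|B_a|\le11s|M_a|$.

**Excluding incorrect placements.** A *record* consists of a host $K'$, sets $I\subseteq J\subseteq A$ with $J\ne\emptyset$, and a map $\varphi:J\to V(K')$. A mark $m$ with $a(m)\in I$ *refutes* the record if either

- $N_L(m)$ contains a mark $m'$ with $a(m')\notin J$, or
- no embedding of $K[B_0\cup N_L(m)]$ into $K'$ extends $\varphi$.

This notion does not depend on the sample. There are at most $2(2n^2)^i$ records with $|J|=i$. If such a record has at least $5i\ln n/p$ refuting marks, the sample misses all of them with probability at most $n^{-5i}$. By a union bound, we can fix a sample that satisfies the bounds on $|B_a|$ and contains a refuting mark for every record with that many refuting marks.

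**Counting in a set $Q$.** Fix an embedding $\chi$ of $K[B]$ into $K'$ and a set $Q\subseteq V(K')$. Put $Z=\chi^{-1}(Q)$, which we may assume is nonempty, and $\mu=|M\cap Z|$. Consider the record
$$I=\{a:B_a\subseteq Z\},\qquad J=\{a:B_a\cap Z\ne\emptyset\},\qquad\varphi=\chi|_J.$$
If $m$ is sampled and $a(m)\in I$, then $N_L(m)\subseteq Z$, so $m$ does not refute this record. Hence fewer than $5|J|\ln n/p$ marks refute it.

Let $X=\bigcup_{a\in J\setminus I}B_a$. Each of these sets $B_a$ contains an edge mapped into $\partial Q$, and each edge lies in at most $3q^{7s}$ of them. Therefore
$$|X|\le9q^{14s}|\partial Q|,\qquad |J|\le3q^{-26t}\mu+|X|,\qquad |Z|\le11s\mu+|X|. \tag{1}$$

All but at most $3q^L(|\partial Q|+2|X|)$ marks $m\in Z$ satisfy
$$N_L(\chi m)\subseteq Q\setminus\chi(X)\qquad\text{and}\qquad N_L(m)\cap X=\emptyset.$$
Such a mark has $a(m)\in I$. We claim that it is clean unless it refutes the record.

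Suppose it does not refute the record, and let $\chi'$ be an embedding of $K[B_0\cup N_L(m)]$ extending $\varphi$. Consider a mark $m'$ with $m'\in N_L(m)$ or $\chi m'\in N_L(\chi m)$. In both cases $a(m')\in J$ and $m'\notin X$, so $a(m')\in I$. Both ends of $\pi_{m'}$ thus belong to $J$. Uniqueness of short paths gives $\chi'm'=\chi m'$.

Consequently $\chi'$ maps $N_L(m)$ onto $N_L(\chi m)$ and agrees with $\chi$ on its marks. Injectivity of $\chi'$ gives the second condition for cleanness. This proves the claim.

By (1), the number of dirty marks in $Z$ is therefore at most
$$5q^{8t}|J|\ln n+3q^{8t}(|\partial Q|+2|X|)\le15q^{-18t}|Q|\ln n+q^{15s}|\partial Q|\le q^{-17t}\|Q\|.$$
The images of clean marks have pairwise distances greater than $2t$. Lemma 2 thus gives $\mu\le2q^{-t}\|Q\|$. Finally, (1) gives $|Z|\le(22s+1)q^{-t}\|Q\|\le\lambda^{-9}\|Q\|$. ∎

Next we glue the maps $f_m$. For every vertex $v$ of $K$, fix a path $\sigma_v$ that leaves $v$ in two branches and ends in each at a mark within distance $4t+1$ of $v$.

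**Lemma 4.** *Let $M_1$ be a set of marks that are clean for $\chi$. The maps $f_m$ for $m\in M_1$, restricted to $N_{2t}(m)$, combine into an embedding $F_\chi$ of $K[N_{2t}(M_1)]$. For $v$ in its domain, the $\chi$-images of the ends of $\sigma_v$ are joined by a path of the same length, with $F_\chi(v)$ in the position of $v$.*

*Proof.* If $v\in N_{3t}(m)$, then $\sigma_v\subseteq N_L(m)$, and $f_m(\sigma_v)$ is the path in the statement. By uniqueness of short paths, $f_m(v)$ does not depend on $m$. This defines a map $F_\chi$ on $N_{3t}(M_1)$.

Suppose $f_m(u)=f_{m'}(v)$, where $u\in N_{3t}(m)$ and $v\in N_{3t}(m')$. The path $f_{m'}(\sigma_v)$ lies in $N_L(\chi m)$. Since $m$ is clean, its preimage under $f_m$ has the same ends as $\sigma_v$. It therefore equals $\sigma_v$, and $u=v$.

Thus $F_\chi$ is injective on $N_{3t}(M_1)$. It maps the neighbors of each $v\in N_{2t}(M_1)$ onto the neighbors of $F_\chi(v)$. So its restriction to $N_{2t}(M_1)$ is an embedding. ∎

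### B.3 A sparse subgraph that separates the hosts

Lemma 3 leaves part of the target uncontrolled. Adding that whole part to our subgraph could destroy sparsity, so we shrink it in stages, changing the host when necessary.

The *ports* of a set $W$ are its vertices that have a neighbor outside $W$. Let $\operatorname{rim}(W)$ consist of the ports and their neighbors in $W$. Equivalently, these are the vertices of $W$ within distance two of its complement. By regularity, ports and rim are determined by the graph induced on $W$.

**Observation 2.** *Let $\chi$ and $\alpha$ embed $K[P]$ and $K[W]$ into the same host. Suppose $\operatorname{rim}(W)\subseteq P$ and the two maps agree on it. If $y\in P\setminus W$ is joined to $W$ by a path in $K[P]$, then $\chi y\notin\alpha(W)$.*

*Proof.* Take such a path $w,y_1,\dots,y_i=y$ with only $w$ in $W$. Suppose $j$ is least with $\chi y_j=\alpha u$ for some $u\in W$. If $j=1$, then $u$ is a neighbor of the port $w$. If $j>1$, then $\alpha u$ has a neighbor outside $\alpha(W)$, so $u$ is a port. In both cases $\chi u=\alpha u=\chi y_j$, contradicting injectivity. ∎

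**Lemma 5.** *Suppose every component of each host has more than $nq^{-t}$ vertices. Then some host $K$ contains a $\lambda^{-8}$-sparse set $U$ such that every host into which $K[U]$ embeds is isomorphic to $K$.*

*Proof.* At stage $j$ we have a host $K$, a set $P\subseteq V(K)$, and a partition $V(K)=W\cup Y$, with the following properties.

- **(I1)** $\|Y\|\le nq^{-tj}$, and $\|Y\|\le\|Z\|$ for every $Z\supseteq Y$.
- **(I2)** $\operatorname{rim}(W)\subseteq P$. For every embedding $\chi$ of $K[P]$, there is an embedding $\widehat\chi$ of $K[W]$ into the same host that agrees with $\chi$ on $\operatorname{rim}(W)$.
- **(I3)** The image of every embedding of $K[P]$ is $2j\lambda^{-9}$-sparse.

At stage $0$, take either host and $P=W=\emptyset$. By (I1), we reach $Y=\emptyset$ at some stage $j\le\log n$. Then (I2) and (I3) show that $U=P$ works. It remains to construct stage $j+1$.

For $Q\subseteq W$ we have
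$$\|Y\cup Q\|-\|Y\|=|Q|+\Lambda e(Q,W\setminus Q)-\Lambda e(Q,Y). \tag{2}$$
By regularity, both $\|Y\|$ and the right side are determined by $K[W]$. Hence (I1) also holds for the complement of any embedded copy of $W$. Since (2) is nonnegative, the ports of any such copy form a $1/\Lambda$-sparse set.

**Step 1: add the set from Lemma 3.** Choose $M$ and $B$ in $K$ as in Lemma 3. Let $E$ be the set of ports of $W$, and put
$$P_1=P\cup B\cup N_L(E).$$
Call a mark *deep* if it lies in $Y\setminus N_L(E)$. For every deep mark $m$ and every embedding $\xi$ of $K[P_1]$, we claim that
$$N_L(\xi m)\cap\widehat\xi(W)=\emptyset. \tag{3}$$

This is trivial for $j=0$. For $j\ge1$, the component of $m$ is too large to lie in $Y$, so it contains a port. The set $B\cup N_L(E)$ is connected within that component. Observation 2 gives $\xi m\notin\widehat\xi(W)$. If (3) failed, $\xi m$ would therefore lie in $N_L(\xi w)=\xi(N_L(w))$ for some port $w$. This is impossible because $m$ is deep.

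**Step 2: fix the dirty marks.** Among all embeddings of $K[P_1]$ into either host, choose $\psi$ with the largest number of dirty marks. Let $K_1$ be its target and $D$ its set of dirty marks. Put
$$P_2=\psi(P_1)\cup N_L(\psi D)\subseteq V(K_1).$$

Let $\chi$ be any embedding of $K_1[P_2]$. For $m\in D$, it maps $N_L(\psi m)$ onto $N_L(\chi\psi m)$ and maps no other vertex there. Hence $m$ is dirty for $\chi\psi$. By maximality, the set of dirty marks for $\chi\psi$ is exactly $D$.

Let $M_1$ be the set of deep marks outside $D$. Define
$$W_1=\widehat\psi(W)\cup F_\psi(N_{2t}(M_1)).$$
By (3), these two parts are disjoint and have no edges between them. The same holds with $\chi\psi$ in place of $\psi$. Thus the maps $\widehat{\chi\psi}\circ\widehat\psi^{-1}$ and $F_{\chi\psi}\circ F_\psi^{-1}$ combine into an embedding $\widetilde\chi$ of $K_1[W_1]$.

Put $Y_1=V(K_1)\setminus W_1$ and $Y^\psi=V(K_1)\setminus\widehat\psi(W)$. Then $Y_1\subseteq Y^\psi$ and $|Y_1|=|Y\setminus N_{2t}(M_1)|$.

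Every vertex of $Y\setminus N_{2t}(M_1)$ is within distance $2t$ of a deep dirty mark or within distance $L+2t$ of $E$. By (3), the deep marks are mapped into $Y^\psi$. Lemma 3 shows that at most $q^{-17t}\|Y^\psi\|=q^{-17t}\|Y\|$ of them are dirty. Also $|E|\le\|Y\|/\Lambda$. Hence
$$|Y_1|\le\bigl(3q^{-15t}+3q^{10t}/\Lambda\bigr)\|Y\|\le q^{-14t}\|Y\|. \tag{4}$$

**Step 3: restore a small boundary.** This step resembles trimming in expander decompositions [17]. Choose $Y'\subseteq V(K_1)$ maximizing
$$\Theta(Z)=q^{13t}|Y_1\cap Z|-\|Z\|.$$
Submodularity and (I1) give
$$\|Z\cap Y^\psi\|\le\|Z\|+\|Y^\psi\|-\|Z\cup Y^\psi\|\le\|Z\|,$$
so we may take $Y'\subseteq Y^\psi$. Let $W'=V(K_1)\setminus Y'$, let $E'$ be its set of ports, and put
$$Y^\circ=Y_1\setminus Y',\qquad P'=P_2\cup N_L(Y^\circ\cup E').$$
We check that $(K_1,P',W',Y')$ is a valid stage $j+1$.

**Verification of (I1).** Since $\Theta(Y')\ge\Theta(\emptyset)=0$, inequality (4) gives $\|Y'\|\le q^{-t}\|Y\|$. Maximality of $\Theta(Y')$ gives $\|Z\|\ge\|Y'\|$ for all $Z\supseteq Y'$.

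**Verification of (I2).** Let $\chi$ embed $K_1[P']$. Put $C=W'\cap W_1$, so that $W'$ is the disjoint union of $C$ and $Y^\circ$. Each $v\in\operatorname{rim}(C)$ is within distance two of $Y^\circ\cup E'$, and so $N_{4t+1}(v)\subseteq P'$. We claim that $\chi v=\widetilde\chi v$.

If $v\in\widehat\psi(W)$, then $v\in\psi(\operatorname{rim}W)$, because the complement of $C$ lies in $Y^\psi$. The claim follows from (I2) at stage $j$.

Otherwise $v=F_\psi(u)$ for some $u$. The path through $v$ given by Lemma 4 lies in $P'$. Its image under $\chi$ joins the $\chi\psi$-images of the ends of $\sigma_u$. Uniqueness of short paths gives $\chi v=F_{\chi\psi}(u)=\widetilde\chi v$.

Every component of $K_1[Y^\circ]$ has a neighbor in $C$. Otherwise, adding it to $Y'$ would not enlarge the boundary and would increase $\Theta$. Observation 2 therefore gives $\chi(Y^\circ)\cap\widetilde\chi(C)=\emptyset$.

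Define $\widehat\chi$ as $\widetilde\chi$ on $C$ and as $\chi$ on $Y^\circ$. This is an injective homomorphism of $K_1[W']$. It agrees with $\chi$ on $Y^\circ\cup\operatorname{rim}(C)$, a subset of $P'$ containing $\operatorname{rim}(W')$. By regularity, two non-adjacent vertices could have adjacent images only if both were ports. On ports the map agrees with the embedding $\chi$, so $\widehat\chi$ is an embedding.

**Verification of (I3).** For $Q\subseteq W'$, the inequality $\Theta(Y'\cup Q)\le\Theta(Y')$ gives
$$q^{13t}|Y^\circ\cap Q|\le|Q|+\Lambda e(Q,W'\setminus Q).$$
Applied to preimages under $\widehat\chi$, this shows that $\chi(Y^\circ)$ is $q^{-13t}$-sparse.

The set $\chi(P')$ is covered by $\chi\psi(P)$, by $\chi\psi(B)$, and by the $L$-neighborhoods of
$$\chi\psi(E),\qquad\chi\psi(D),\qquad\chi(Y^\circ),\qquad\chi(E').$$
Each of these last four sets is $q^{-13t}$-sparse. For the ports this follows from (2), and for $D$ from Lemma 3. By Lemmas 2 and 3, $\chi(P')$ is sparse with parameter
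$$2j\lambda^{-9}+\lambda^{-9}+24q^{-5t}\le2(j+1)\lambda^{-9}. \qquad∎$$

### B.4 Making a sparse subgraph visible to 1-WL

**Lemma 6.** *Let $U$ be a $\lambda^{-8}$-sparse set in a host $K$, and let $n/\lambda\le k\le n-n/\lambda$. There is a set $S\supseteq U$ of size $k$ such that every vertex of $U$ is a singleton in $K[S]$.*

*Proof.* **Switches.** Choose a maximal set $X\subseteq V(K)\setminus U$ with pairwise distances at least four. Call its elements *switches*, and put $T=V(K)\setminus X$.

Each vertex has at most one neighbor in $X$, and no two adjacent vertices of $T$ both have one. So every $v\in T$ has at least two branches in $K[T]$. Each of these contains at least $q^{\lfloor(j-1)/2\rfloor}$ vertices at depth $j$, for $1\le j\le R$.

A vertex $v\in T$ *sees* a switch if it is joined to that switch by a path of length at most $R$ whose other vertices lie in $T$. Call $v$ *rich* if it sees at least $\lambda$ switches in each of two branches.

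Put $U_0=N_{500r}(U)$. By Lemma 2, this set is $6\lambda^{-3}$-sparse. Every $v\in T\setminus U_0$ is rich. Indeed, each of its branches in $K[T]$ has at least $\lambda^2$ vertices at depth $400r+1$, all outside $U$. Each of these has a nearest switch within distance three, which $v$ sees in the same branch. A switch is counted at most $3q^3\le\lambda$ times.

**A random card.** Put $U_1=T\cap N_{500r+1}(U)$. For each rich $v\in U_1$, choose $\lambda$ switches that it sees in each of two branches. Let $X_0$ be the set of all chosen switches. Let $S_0$ consist of $U_1$ and the vertices of $T$ on the corresponding paths. Then
$$|S_0|+|X_0|\le3q\lambda^{-3}n\,(1+2\lambda R)\le n/\lambda.$$
We can thus fix a set $S_1$ with $S_0\subseteq S_1\subseteq V(K)\setminus X_0$ and $|S_1|=k-\lfloor|X_0|/2\rfloor$. Form $S$ by adding each element of $X_0$ to $S_1$ independently with probability $1/2$. Then $|S|=k$ with probability at least $1/(n+1)$.

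**Rich vertices become singletons.** Fix a rich $v\in U_1$ and another vertex $w$ of $K$. One of the two chosen branches at $v$ does not contain $w$. In that branch, at least $\lambda/R$ of the switches chosen for $v$ lie at a common depth $j\le R$. Call this set $X_1$. Every element of $X_1$ has distance greater than $j$ from $w$. This follows from uniqueness of short paths if $\operatorname{dist}(v,w)\le2R$, and from the triangle inequality otherwise.

Put $h=\lceil5\log n\rceil$. In the tree rooted at $v$, call a vertex of this branch *heavy* if its subtree contains at least $4h^2$ elements of $X_1$. The first vertex of the branch is heavy. Each element of $X_1$ therefore lies in the subtree of a non-heavy child of a heavy vertex. If every depth had fewer than $h$ heavy vertices, we would get $|X_1|<4Rqh^3\le\lambda/R$. So there are heavy vertices $u_1,\dots,u_h$ at a common depth $i<j$.

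Condition on all random choices except those for the elements of $X_1$ below $u_1,\dots,u_h$. This fixes whether $w\in S$ and, if so, its radius-$j$ ball in $K[S]$.

In the radius-$j$ ball of $v$ in $K[S]$, count the depth-$j$ descendants of each depth-$i$ vertex. These counts are fixed except at $u_1,\dots,u_h$. There they are independent shifted binomial variables with at least $4h^2$ trials each. Each takes any given value with probability at most $1/(2h)$.

If $v$ and $w$ have the same color, their balls are isomorphic as rooted trees. This prescribes the multiset of the $h$ variable counts. Its probability is therefore at most $h!\,(2h)^{-h}\le n^{-5}$.

Since $n^2\cdot n^{-5}<1/(n+1)$, we can fix $S$ of size $k$ in which every rich vertex of $U_1$ is a singleton.

**All of $U_1$ consists of singletons.** If a path of length at most $3R$ in $K[S]$ joins two singletons, then all its vertices are singletons. Indeed, each is determined by its distances to the two ends.

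Suppose $U_1$ contains non-singletons, and let $Q$ be a component of the graph they induce. No vertex of $Q$ is rich, so $Q\subseteq U_0$. Every edge of $\partial Q$ thus leads to a switch or to a singleton in $U_1$.

Consider a ball of radius $2\rho$ in $K[Q]$. It is a tree, and it is incident with at most one edge of the second kind. Two such edges would give either a short cycle or a short path through $Q$ between singletons.

The ball is also incident with fewer than $2d\lambda$ edges to switches. Otherwise, attach those switches as leaves, and take a vertex whose removal leaves at most half of them in each component. This vertex lies in $Q$. Two of its at most $d$ branches contain at least $\lambda$ switches each, all within distance $4\rho+1=R$. It would therefore be rich.

So every radius-$2\rho$ ball in $K[Q]$ is incident with at most $2d\lambda$ edges of $\partial Q$. Every radius-$\rho$ ball in $K[Q]$ contains a full branch of $K[T]$ to depth $\rho$, since at most one branch leaves $Q$ within that depth. It thus has at least $q^{\rho/2-1}$ vertices.

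Take a maximal subset of $Q$ with pairwise distances greater than $2\rho$ in $K[Q]$. Its radius-$\rho$ balls are disjoint, and its radius-$2\rho$ balls cover $Q$. Hence
$$|\partial Q|\le2d\lambda\,q^{1-20s}|Q|\le|Q|/\Lambda.$$
It follows that $\|Q\|\le2|Q|$, and so
$$|Q|=|Q\cap U_0|\le12\lambda^{-3}|Q|,$$
a contradiction. Since $U\subseteq U_1$, the lemma follows. ∎

### B.5 Completing the proof

*Proof of Theorem 1.* Suppose $\mathcal W_k(H)=\mathcal W_k(G)$. We have $k\ge nq^{-r}\ge q^{g/2-1-r}\ge g$. By Lemma 1, $H$ is $d$-regular on $n$ vertices and has girth at least $g$. Every component of $H$ has more than $k>nq^{-t}$ vertices.

Take $G$ and $H$ as the hosts. Let $K$ and $U$ be given by Lemma 5, and let $S$ be given by Lemma 6, which applies because $\lambda\ge q^r$.

The other host has a card equivalent to $K[S]$. Since $U$ consists of singletons, that card contains an induced copy of $K[U]$. Lemma 5 gives $G\simeq H$, and Observation 1 completes the proof. ∎

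## C Proof of Proposition 1

Write $\mathsf C^\kappa$ for first-order logic with counting quantifiers and $\kappa$ variables. We use the following known results.

- For every $\kappa$, there are non-isomorphic, connected, uncolored cubic graphs with $O(\kappa)$ vertices that are $\mathsf C^\kappa$-equivalent [6, 7].
- $\mathsf C^\kappa$-equivalence holds exactly when Duplicator wins the bijective $\kappa$-pebble game [11]. It implies indistinguishability by $(\kappa-1)$-WL [6], and for $\kappa=2$ it coincides with 1-WL equivalence [13].
- A smallest cubic graph $\Gamma$ of girth $g$ has $f\le2^{g+1}$ vertices [9] and is 3-connected [10].

*Proof.* Start with a pair from the first result, with $\kappa=2N+4$. Fix an edge $uv$ of $\Gamma$. Form a *half-chain* from $f$ copies of $\Gamma-uv$ by joining the vertex $v$ of each copy to the vertex $u$ of the next.

In both starting graphs, replace each edge $xy$ by two half-chains. Join their first copies of $u$ to $x$ and $y$, respectively, and join their last copies of $v$ to each other. The resulting graphs $G$ and $H$ are connected and cubic, have girth at least $g$, and have $O(4^gN)$ vertices.

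Since $\Gamma-uv$ is bridgeless, every new vertex lies on a cycle of length at most $f$. No original vertex does. We can therefore recover the starting graphs from $G$ and $H$, so $G\not\simeq H$.

A new vertex is specified by an ordered edge $(x,y)$ and a position in the half-chain at $x$. An original vertex is specified by $(x,x)$. Adjacency depends only on these positions and on equalities among the coordinates. Duplicator can thus simulate each pebble on $G,H$ by two pebbles on the starting graphs. Two successive bijections there give a bijection of ordered pairs that preserves equality and adjacency, and hence a bijection $V(G)\to V(H)$.

So $G$ and $H$ are $\mathsf C^{N+2}$-equivalent. In particular, they have the same order $n>N$, and $N$-WL does not distinguish them. Each $\mathsf C^{N+2}$-formula is satisfied by equally many tuples in both graphs.

If $k\le N$, apply this to the formulas describing the graph induced by $k$ distinct vertices. If $\ell=n-k\le N$, take a $\mathsf C^2$-sentence defining an equivalence class of cards, and relativize it to the complement of $\ell$ distinct free variables. In both cases, we obtain $\mathcal W_k(G)=\mathcal W_k(H)$. ∎
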